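\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title[The Spectral Gilbert-Varshamov Bound by Counting Lines]{Proving the Spectral Gilbert-Varshamov Bound by Counting Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ye, Zhang, Li, Wang, Yan and Ma improved the Gilbert-Varshamov bound over prime fields in terms of the minimum eigenvalues of a chain of subgraphs of the Gilbert graph. We give a shorter proof by counting the lines spanned by vectors of weight less than $d$. It consists of one telescoping sum and one covering, and it produces a linear code directly. It works over every finite field and does not use minimality: each subgraph may be cut out by any parity check, provided that the eigenvalue belonging to that check is used in the bound. The same count gives a ternary counterexample to a conjecture of those authors.
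\end{abstract}

\maketitle

\section{Introduction}

Throughout, $q$ is a prime power and $1\leq d\leq n$ are integers. The weight $w(u)$ of $u\in\FF_q^n$ is its number of nonzero coordinates. A code $C\subseteq\FF_q^n$ has distance at least $d$ if $w(c-c')\geq d$ for all distinct $c,c'\in C$, and $A_q(n,d)$ denotes the largest size of such a code. Linear codes are the codes that are subspaces. The classical lower bound is the following.

\begin{Proposition}[Gilbert-Varshamov Bound \cite{gilbert,varshamov}]\label{pro:gv}
With $V_q(n,r)=\sum_{j=0}^r\binom nj(q-1)^j$,
\[A_q(n,d)\geq\frac{q^n}{V_q(n,d-1)}.\]
\end{Proposition}

For fixed $q$ and fixed relative distance in $(0,1-1/q)$, a factor of order $n$ can be gained, by work of Jiang and Vardy \cite{jv} and of Vu and Wu \cite{vw}. Gains of this order for linear codes were obtained recently by Yuan and Zhu \cite{yz} and, for $q=2$, by Saglam \cite{saglam}. Jiang and Vardy worked with the following graph.

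\begin{Definition}[\cite{jv}]
The Gilbert graph $G=G_{q,n,d}$ joins two vectors $x,y\in\FF_q^n$ when $0<w(x-y)<d$. For a subspace $U$, we write $G[U]$ for the subgraph induced on $U$.
\end{Definition}

Ye, Zhang, Li, Wang, Yan and Ma \cite{ye} used the spectra of such subgraphs to get a non-asymptotic improvement. To state it, fix a nontrivial character $\psi:(\FF_q,+)\to\CC^*$, with $\psi(a)=\exp(2\pi\sqrt{-1}\,a/q)$ when $q$ is prime. For $u,v\in\FF_q^n$ put
\[\langle u,v\rangle=\sum_{j=1}^n u_jv_j,\qquad \chi_v(u)=\psi(\langle u,v\rangle),\qquad v^\perp=\{u\mid\langle u,v\rangle=0\}.\]
A sequence of vectors $v^{(0)},v^{(1)},\dots$ determines the subspaces
\begin{equation}\label{eq:chain}
U_0=\FF_q^n,\qquad U_{i+1}=U_i\cap (v^{(i)})^\perp.
\end{equation}

\begin{Theorem}[{\cite[Theorem 3.3]{ye}}]\label{thm:ye}
Let $q$ be prime. For $0\leq i\leq t$, choose $v^{(i)}$ so that the restriction of $\chi_{v^{(i)}}$ to $U_i$ is an eigenvector for the minimum eigenvalue $\lambda^{(i)}_{\min}$ of $G[U_i]$. If $G[U_{t+1}]$ has an edge, then
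\begin{equation}\label{eq:ye}
A_q(n,d)\geq\frac{q^n}{V_q(n,d-1)+\sum_{i=0}^{t}(q-1)q^i\lambda^{(i)}_{\min}+q^{t+1}}.
\end{equation}
\end{Theorem}

It is also shown in \cite{ye} that linear codes satisfy \eqref{eq:ye}. The only earlier proof that we know is the original one, which has two stages. The first finds the order and an orthogonal eigenbasis of each subgraph, solves a recursion for the degrees, and applies the greedy bound on the independence number. The code it yields need not be linear. The second stage uses $\lambda_{\min}^{(i)}\leq-1$ to show that the bounds are monotone, and continues the chain until no edge is left.

In this paper, we obtain both conclusions at once from a single quantity, the number of low-weight lines in $U_{t+1}$. The eigenvalue sum telescopes to an expression in this number, and the same number bounds the index of a maximal linear code in $U_{t+1}$. The second stage disappears, and the inequality needs no orthogonal basis, no independence of the $v^{(i)}$ and no estimate of any eigenvalue.

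Both ingredients are classical, and both are proved below. The eigenvalue formula goes back to Delsarte \cite{delsarte}; see \cite[Section 2.3]{adriaensen} for the form used here. The sum of roots of unity behind it also underlies the degree recursion in \cite[Lemma 3.2]{ye}, so the two proofs have this step in common. The covering is the usual linear version of Gilbert's argument, and in geometric language it gives the inequality in the theorem of Bose and Burton \cite{bb}. Our contribution is to observe that these two facts alone give the whole theorem.

Section \ref{sec:2} expresses the eigenvalues by numbers of lines. Section \ref{sec:3} proves a more general form of Theorem \ref{thm:ye}. Section \ref{sec:4} contains the counterexample and an open problem.

\section{The Spectrum of the Induced Subgraphs}\label{sec:2}

A line means a one-dimensional subspace. Every nonzero vector lies on exactly one line, and the $q-1$ nonzero vectors of a line have the same weight.

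\begin{Definition}
A line is \emph{short} if its nonzero vectors have weight less than $d$. The number of short lines in a subspace $U$ is denoted by $p(U)$.
\end{Definition}

Thus a linear code has distance at least $d$ exactly when it contains no short line, and
\begin{equation}\label{eq:p0}
(q-1)\,p(\FF_q^n)=V_q(n,d-1)-1.
\end{equation}

\begin{Lemma}\label{lem:eig}
For every subspace $U$ and every $v\in\FF_q^n$, the restriction of $\chi_v$ to $U$ is an eigenvector of $G[U]$ with eigenvalue $q\,p(U\cap v^\perp)-p(U)$.
\end{Lemma}

\begin{proof}
The neighbours of $x$ in $G[U]$ are the vectors $x+u$ with $u\neq0$ on a short line $L\subseteq U$. Since $\chi_v(x+u)=\chi_v(x)\chi_v(u)$, the sum of $\chi_v$ over these neighbours is
\[\chi_v(x)\sum_{L}\Big(\sum_{u\in L}\chi_v(u)-1\Big).\]
The sum $\sum_{u\in L}\chi_v(u)$ is $q$ if $L\subseteq v^\perp$, and is $\sum_{a\in\FF_q}\psi(a)=0$ otherwise.
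\end{proof}

\begin{Remark}
The choice of $v^{(i)}$ in Theorem \ref{thm:ye} is always possible. Indeed, $q^{-n}\sum_v\chi_v(-x)\chi_v$ is the indicator function of the point $x$. So the restrictions of the $\chi_v$ span all complex functions on $U$, and Lemma \ref{lem:eig} lists every eigenvalue of $G[U]$.
\end{Remark}

\section{The Lower Bound}\label{sec:3}

We now prove the bound for an arbitrary sequence of vectors.

\begin{Theorem}\label{thm:main}
Let $q$ be a prime power, let $m\geq0$, and let $v^{(0)},\dots,v^{(m-1)}\in\FF_q^n$ be arbitrary. Define $U_i$ by \eqref{eq:chain}, and let $\lambda^{(i)}$ be the eigenvalue of $G[U_i]$ belonging to $\chi_{v^{(i)}}$. Then
\[F_m=V_q(n,d-1)-1+\sum_{i=0}^{m-1}(q-1)q^i\lambda^{(i)}+q^m\]
is positive, and there is a linear code $C\subseteq U_m$ of distance at least $d$ with $|C|\geq q^n/F_m$.
\end{Theorem}

\begin{proof}
Write $p_i=p(U_i)$. Lemma \ref{lem:eig} gives $q^i\lambda^{(i)}=q^{i+1}p_{i+1}-q^ip_i$. So the sum telescopes, and by \eqref{eq:p0},
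\begin{equation}\label{eq:F}
F_m=q^m\big(1+(q-1)p_m\big)>0.
\end{equation}

Let $C$ be maximal among the subspaces of $U_m$ with no short line. If $x\in U_m\setminus C$, then $C+\FF_qx$ contains a short line $L$, and $C+L=C+\FF_qx$ because $L\not\subseteq C$. Hence $U_m$ is covered by $C$ and the $p_m$ sets $(C+L)\setminus C$, each of size $(q-1)|C|$. As $U_m$ is defined by $m$ linear equations,
\[q^n\leq q^m|U_m|\leq q^m\big(1+(q-1)p_m\big)|C|=F_m|C|.\qedhere\]
\end{proof}

Theorem \ref{thm:ye} and its version for linear codes follow by taking $m=t+1$: there $\lambda^{(i)}=\lambda_{\min}^{(i)}$, and the denominator in \eqref{eq:ye} is $F_{t+1}+1$. In particular, that denominator can be lowered by one, and the assumption that $G[U_{t+1}]$ has an edge can be dropped. The case $m=0$ is Proposition \ref{pro:gv}.

The next two remarks are not needed for the proof. They recover the accompanying statements of \cite{ye} in our notation.

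\begin{Remark}\label{re:alg}
The algorithm of \cite{ye} chooses a minimum eigenvalue at every step and stops at the first $s$ with $p_s=0$. Its output $U_s$ satisfies all the bounds with $m\leq s$, by the monotonicity argument of \cite[Remark 3.1]{ye}. Namely, if $G[U_i]$ has an edge, the vector with entries $1$ and $-1$ at its ends and $0$ elsewhere has Rayleigh quotient $-1$, so $\lambda_{\min}^{(i)}\leq-1$. Then $qp_{i+1}<p_i$, so the algorithm stops, and
\[F_{i+1}-F_i=(q-1)q^i\big(\lambda_{\min}^{(i)}+1\big)\leq0.\]
By \eqref{eq:F}, $|U_s|\geq q^{n-s}=q^n/F_s\geq q^n/F_m$.
\end{Remark}

\begin{Remark}
The closed form for the eigenvalues of $G$ in \cite[Theorem 2.7]{ye} follows, for every prime power $q$, from the standard generating function \cite[Chapter 5]{ms}. If $w(v)=k\geq1$, then summing one coordinate at a time gives
\[\sum_{u\in\FF_q^n}\chi_v(u)y^{w(u)}=(1-y)^k\big(1+(q-1)y\big)^{n-k}.\]
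Division by $1-y$ replaces coefficients by their partial sums. So if $\lambda$ is the eigenvalue of $G$ belonging to $\chi_v$, then $\lambda+1$ is the coefficient of $y^{d-1}$ in $(1-y)^{k-1}(1+(q-1)y)^{n-k}$. This coefficient is the Krawtchouk value $K_{d-1}(k-1;n-1,q)$.
\end{Remark}

\section{Conclusions and Open Problems}\label{sec:4}

By \eqref{eq:F}, the spectral bound is the linear Gilbert bound inside the subspace $U_m$. By Lemma \ref{lem:eig}, choosing a minimum eigenvalue means choosing a parity check that leaves as few short lines as possible. We have not addressed the asymptotic form of the bound, which is asked for in \cite[Problem 4.1]{ye}.

Several parity checks may leave equally few short lines. Conjecture 4.1 of \cite{ye} asserts that, at each step, all choices belonging to the minimum eigenvalue give isomorphic subgraphs. Counting lines shows that this can fail at the first step.

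\begin{Example}
Let $q=3$, $n=5$ and $d=3$, so that there are $25$ short lines. If $w(v)=k$, then $v^\perp$ contains $\binom k2$ short lines supported inside the support of $v$, another $(5-k)+2\binom{5-k}{2}=(5-k)^2$ supported outside it, and no others. For $k=0,\dots,5$ the totals are
\[25,\ 16,\ 10,\ 7,\ 7,\ 10.\]
Hence $v=(1,1,1,0,0)$ and $v'=(1,1,1,1,0)$ both belong to the minimum eigenvalue $3\cdot7-25=-4$.

Let $e_1,\dots,e_5$ be the unit vectors. In $G[(v')^\perp]$, the neighbours of $0$ are $\pm e_5$ and the vectors $e_a-e_b$ with distinct $a,b\leq4$. Among them only $-e_5$ is adjacent to $e_5$, so the edge $\{0,e_5\}$ lies in exactly one triangle.

In $G[v^\perp]$, every edge lies in at least two triangles. By translation it suffices to check the edges $\{0,u\}$. If $u\in\FF_3e_4+\FF_3e_5$, the edge lies in a clique on nine vertices. Otherwise $u=e_a-e_b$ with $\{a,b,c\}=\{1,2,3\}$, and both $-u$ and $e_a-e_c$ are common neighbours of $0$ and $u$. So the two subgraphs are not isomorphic.
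\end{Example}

The example leaves open a weaker form of the conjecture.

\begin{Problem}
For given $q$, $n$ and $d$, can the dimension of the final code $U_s$ in Remark \ref{re:alg} depend on how ties are broken?
\end{Problem}

\end{document}
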